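# A short proof of the descent property of Nelder-Mead expansions and contractions

Claude

*Autonomous unpublished manuscript*

**Abstract** Gao and Han showed that, for a uniformly convex function of $n\ge 2$ variables, each expansion or contraction of the standard Nelder-Mead method lowers the sum of the vertex values by an amount bounded below in terms of the simplex diameter. We prove this theorem, with a slightly better constant, by applying the uniform convexity inequality to a single segment. The argument extends to uniformly quasiconvex functions and to all admissible parameters with reflection parameter 1, including the adaptive parameters of Gao and Han.

**Keywords** Nelder-Mead method · Sufficient descent · Uniform convexity · Level set

## 1 Introduction

The method of Nelder and Mead [9] seeks a minimizer of a function $f:\mathbb{R}^n\to\mathbb{R}$ by comparing function values. It maintains a simplex $\Delta$ with vertices $\mathbf{x}_1,\dots,\mathbf{x}_{n+1}$, and it depends on four parameters $\alpha>0$, $\beta>1$ and $\gamma,\delta\in(0,1)$. Their standard values are

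$$\alpha=1,\qquad \beta=2,\qquad \gamma=\delta=\tfrac12. \tag{1.1}$$

We use the formulation of Lagarias et al. [6], as do Gao and Han [3]. We write $f_i=f(\mathbf{x}_i)$, $f_r=f(\mathbf{x}_r)$, and so on. To *accept* a point is to substitute it for $\mathbf{x}_{n+1}$ and end the iteration.

**A Nelder-Mead iteration**

1. **Sort.** Label the vertices so that $f_1\le\cdots\le f_{n+1}$, and put $\bar{\mathbf{x}}=\frac1n\sum_{i=1}^n\mathbf{x}_i$.
2. **Reflection.** Put $\mathbf{x}_r=\bar{\mathbf{x}}+\alpha(\bar{\mathbf{x}}-\mathbf{x}_{n+1})$. Accept it if $f_1\le f_r<f_n$.
3. **Expansion.** Put $\mathbf{x}_e=\bar{\mathbf{x}}+\beta(\mathbf{x}_r-\bar{\mathbf{x}})$. When $f_r<f_1$, accept $\mathbf{x}_e$ if $f_e<f_r$, and accept $\mathbf{x}_r$ if not.
4. **Outside contraction.** Put $\mathbf{x}_{oc}=\bar{\mathbf{x}}+\gamma(\mathbf{x}_r-\bar{\mathbf{x}})$. Accept it if $f_n\le f_r<f_{n+1}$ and $f_{oc}\le f_r$.
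5. **Inside contraction.** Put $\mathbf{x}_{ic}=\bar{\mathbf{x}}-\gamma(\mathbf{x}_r-\bar{\mathbf{x}})$. Accept it if $f_r\ge f_{n+1}$ and $f_{ic}<f_{n+1}$.
6. **Shrink.** If no point was accepted, move each $\mathbf{x}_i$ to $\mathbf{x}_1+\delta(\mathbf{x}_i-\mathbf{x}_1)$.

As in [3], an iteration counts as an expansion, an outside contraction or an inside contraction when the accepted point is $\mathbf{x}_e$, $\mathbf{x}_{oc}$ or $\mathbf{x}_{ic}$, respectively.

Much of the theory of the method concerns low dimensions. Lagarias et al. [6] treat strictly convex functions of one and two variables, and McKinnon [8] gives strictly convex examples in the plane for which the simplices converge to a nonstationary point. Later work includes the study of a variant without expansions [5], a matrix approach [2], and complexity bounds for a method with regular simplices [1]. See [7] for a survey.

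One result valid in every dimension is that no shrink occurs when $f$ is strictly convex [6, Lemma 3.5], so that every attempted contraction succeeds. For uniformly convex $f$ and $n\ge2$, Gao and Han [3, Theorem 2.1] give a quantitative decrease for contractions and expansions. Theirs is the only earlier proof of this estimate that we know. It first bounds $f(\bar{\mathbf{x}})$ using uniform convexity and Jensen's inequality. It then applies uniform convexity again for each of the three kinds of step, and in each case combines two remainder terms.

In this paper we replace these four estimates by one. The contraction point lies on a segment that starts at the vertex farthest from it and stays in the level set of the worst vertex. Uniform convexity on this segment gives the theorem. Section 2 contains the complete proof, which uses no earlier results. Section 3 records an extension that follows from the same argument.

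## 2 The descent property from a single segment

As in [3, 11], we call $f$ *uniformly convex* with modulus $\rho$ if

$$f(t\mathbf{x}+(1-t)\mathbf{y})\le tf(\mathbf{x})+(1-t)f(\mathbf{y})-t(1-t)\rho(\|\mathbf{x}-\mathbf{y}\|) \tag{2.1}$$

for all $\mathbf{x},\mathbf{y}\in\mathbb{R}^n$ and $0<t<1$. Here $\rho:[0,\infty)\to[0,\infty)$ is strictly increasing with $\rho(0)=0$, and the norm is Euclidean. Let $D(\Delta)$ be the diameter of $\Delta$, let $F(\Delta)=f_1+\cdots+f_{n+1}$, and let $\mathcal{T}\Delta$ be the simplex produced by a step $\mathcal{T}$. The outer inequality below is the theorem of Gao and Han.

**Theorem 2.1** *Let $n\ge2$, let $f$ be uniformly convex with modulus $\rho$, and take the parameters (1.1). Then every expansion, outside contraction or inside contraction $\mathcal{T}$ satisfies*

$$F(\mathcal{T}\Delta)-F(\Delta)\le-\frac{2n-1}{4n^2}\,\rho\Big(\frac12D(\Delta)\Big)\le-\frac{n-1}{2n^2}\,\rho\Big(\frac12D(\Delta)\Big). \tag{2.2}$$

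*Proof* The level set $K=\{\mathbf{x}:f(\mathbf{x})\le f_{n+1}\}$ is convex and contains the vertices of $\Delta$. For an inside contraction put $\mathbf{p}=\mathbf{x}_{ic}$. Otherwise put $\mathbf{p}=\mathbf{x}_{oc}$, and note that then $\mathbf{x}_r\in K$.

The value of $f$ at the accepted point is at most $f(\mathbf{p})$. Indeed, a contraction accepts $\mathbf{p}$ itself. In an expansion, $\mathbf{x}_r$ lies between $\mathbf{p}$ and $\mathbf{x}_e$, so $f_e<f_r\le\max\{f(\mathbf{p}),f_e\}$, which forces $f_e<f(\mathbf{p})$.

Let $\mathbf{x}_k$ be a vertex of $\Delta$ farthest from $\mathbf{p}$. By the triangle inequality, $\|\mathbf{x}_k-\mathbf{p}\|\ge\frac12D(\Delta)$. Since $n\ge 2$, one of the formulas

$$\mathbf{x}_{ic}=\frac1{2n}\sum_{i=1}^n\mathbf{x}_i+\frac12\mathbf{x}_{n+1},\qquad
\mathbf{x}_{oc}=\frac1{2n}\sum_{i=1}^n\mathbf{x}_i+\frac12\mathbf{x}_r=\frac14\mathbf{x}_{n+1}+\frac34\mathbf{x}_r \tag{2.3}$$

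expresses $\mathbf{p}$ as a convex combination of points of $K$ in which $\mathbf{x}_k$ has weight at least $t=\frac1{2n}$. Splitting off $t\mathbf{x}_k$, we get $\mathbf{p}=t\mathbf{x}_k+(1-t)\mathbf{z}$ with $\mathbf{z}\in K$. As $\|\mathbf{x}_k-\mathbf{z}\|\ge\|\mathbf{x}_k-\mathbf{p}\|\ge\frac12D(\Delta)$, inequality (2.1) for $\mathbf{x}_k$ and $\mathbf{z}$ gives

$$F(\mathcal{T}\Delta)-F(\Delta)\le f(\mathbf{p})-f_{n+1}\le-t(1-t)\,\rho\Big(\frac12D(\Delta)\Big).$$

Finally, $t(1-t)=\frac{2n-1}{4n^2}>\frac{n-1}{2n^2}$. □

Three ingredients come from [3], where they are applied to the centroid: splitting one vertex off an average, finding a vertex at least half a diameter away, and comparing $f_e$ with the value at an earlier point of the search line. What is new is to apply them at the contraction point. The two expressions for $\mathbf{x}_{oc}$ in (2.3) make this possible, because together they give enough weight to every vertex, although $\mathbf{x}_{oc}$ lies outside $\Delta$. No estimate of $f(\bar{\mathbf{x}})$ is then needed, and only one remainder term appears.

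The following example shows that the order $1/n$ of the constant in (2.2) cannot be improved.

**Example 2.2** Let $n\ge6$ and $f(\mathbf{x})=\|\mathbf{x}\|^2$, which satisfies (2.1) with $\rho(s)=s^2$. Fix a unit vector $\mathbf{u}$, and start from the degenerate configuration $\mathbf{x}_1=-\mathbf{u}$, $\mathbf{x}_2=\cdots=\mathbf{x}_{n+1}=\mathbf{u}$, of diameter 2. With the parameters (1.1), we have $\mathbf{x}_r=(1-\frac4n)\mathbf{u}$ and $\mathbf{x}_e=(1-\frac6n)\mathbf{u}$. Hence

$$f_e<f_r<f_1\qquad\text{and}\qquad f_{n+1}-f_e<\frac{12}{n}\,\rho\Big(\frac12D(\Delta)\Big).$$

These strict inequalities survive small changes of the vertices. Multiply each $\mathbf{x}_j$ by $1+j\epsilon$, with $\epsilon>0$ small, to make the ordering strict, and then perturb the vertices slightly to make them affinely independent. The resulting simplex is nondegenerate and undergoes an expansion that lowers $F$ by less than $\frac{12}{n}\rho(\frac12D(\Delta))$.

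## 3 Adaptive parameters and quasiconvex functions

The estimate in [3] is stated for the standard parameters. For computation, Gao and Han recommend the adaptive values

$$\alpha=1,\qquad\beta=1+\frac2n,\qquad\gamma=\frac34-\frac1{2n},\qquad\delta=1-\frac1n. \tag{3.1}$$

The proof in Sect. 2 covers these as well. Moreover, it needs only the following consequence of (2.1):

$$f(t\mathbf{x}+(1-t)\mathbf{y})\le\max\{f(\mathbf{x}),f(\mathbf{y})\}-t(1-t)\rho(\|\mathbf{x}-\mathbf{y}\|). \tag{3.2}$$

A function that satisfies (3.2) for all $\mathbf{x},\mathbf{y}$ and $0<t<1$, with $\rho$ as before, is called *uniformly quasiconvex* with modulus $\rho$ (see [10], and [4] for quadratic $\rho$).

**Theorem 3.1** *Let $n\ge2$ and let $f$ be uniformly quasiconvex with modulus $\rho$. Take $\alpha=1$, $\beta>1$ and $0<\gamma<1$, and put $t=\min\{\gamma,(1-\gamma)/n\}$. Then every expansion, outside contraction or inside contraction $\mathcal{T}$ satisfies*

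$$F(\mathcal{T}\Delta)-F(\Delta)\le-t(1-t)\,\rho\Big(\frac12D(\Delta)\Big).$$

*For the parameters (3.1), $t(1-t)>\frac1{4n}$.*

*Proof* By (3.2), the values of $f$ on a segment do not exceed the larger endpoint value. In particular, $K$ is convex. Since $\gamma<1<\beta$, the point $\mathbf{x}_r$ still lies between $\mathbf{x}_{oc}$ and $\mathbf{x}_e$. The formulas (2.3) become

$$\mathbf{x}_{ic}=\frac{1-\gamma}{n}\sum_{i=1}^n\mathbf{x}_i+\gamma\mathbf{x}_{n+1},\qquad
\mathbf{x}_{oc}=\frac{1-\gamma}{n}\sum_{i=1}^n\mathbf{x}_i+\gamma\mathbf{x}_r=\frac{1-\gamma}2\mathbf{x}_{n+1}+\frac{1+\gamma}2\mathbf{x}_r,$$

and all the weights are at least $t$. The proof of Theorem 2.1 therefore applies with this $t$, and with (3.2) in place of (2.1).

For (3.1) we have $\gamma\ge\frac12$, so $t=\frac1{4n}+\frac1{2n^2}\le\frac1{2n}$. Thus $t-t^2\ge\frac1{4n}+\frac1{4n^2}$. □

## 4 Final remarks

The descent theorem of Gao and Han follows from uniform convexity on one segment through the contraction point. The dimension enters the bound only through the weight of a single vertex in that point.

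Like the original theorem, our estimates concern individual expansions and contractions. They give no quantitative decrease for reflections, and they do not establish convergence to a minimizer.
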